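# The Vector-Valued Functions Associated with Tame Convex Cones and a Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** On symmetric and circular cones, a spectral decomposition turns a scalar function into a vector-valued function with the same first-order regularity. We extend this construction to every proper convex cone $K\subset\mathbb R^n$ that is tame, that is, definable in an o-minimal structure. The class contains the $p$-order, power, and exponential cones and all semialgebraic cones. Once an axis $e\in\operatorname{int}K\cap\operatorname{int}K^*$ is fixed, every vector has a spectral measure. The resulting function $f^K$ inherits boundedness, continuity, Hölder and Lipschitz continuity, and semismoothness from $f$. For a generic axis it inherits continuous differentiability. If, in addition, the structure is polynomially bounded, it inherits Fréchet and directional differentiability and, with a loss in the exponent, $\rho$-order semismoothness. We then show that a semialgebraic cone inherits infinite differentiability if and only if it is symmetric. For any other semialgebraic cone and a generic axis, even $f(t)=t^2$ yields a function that is not twice differentiable.

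## 1. Introduction

A cone $K\subset\mathbb R^n$ is *proper* if it is closed, convex, pointed, and has interior points. It is *symmetric* if it equals its dual cone $K^*$, for the given inner product, and its linear automorphisms act transitively on its interior. A basic nonsymmetric example is the circular cone
$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad \theta\ne45^\circ .$$
Zhou and Chen [1] found a spectral decomposition $x=\lambda_1u^1+\lambda_2u^2$ for this cone, with $u^1+u^2=e=(1,0)$. It assigns to each $f:\mathbb R\to\mathbb R$ the function
$$f^{\mathcal L_\theta}(x)=f(\lambda_1)u^1+f(\lambda_2)u^2, \tag{1}$$
which is the metric projection onto $\mathcal L_\theta$ when $f(t)=t_+:=\max\{t,0\}$.

Chang, Yang, and Chen [2] and Zhou and Chen [3] proved that (1) inherits continuity, Hölder continuity, differentiability, and semismoothness from $f$. Results of this kind hold for symmetric cones [4–6] and for spectral operators of matrices [7]; see [8] for an axiomatic setting. All of these works start from a finite spectral decomposition. Miao, Lu, and Chen [9] list spectral decomposition and the smooth and nonsmooth analysis of cone functions among the crucial ingredients of nonsymmetric cone optimization, and point out that a unified framework is missing. They treat several cones one at a time, and [10] continues this study for the power and exponential cones.

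This paper gives such a framework and determines where it ends. Write $P$ for the metric projection onto a proper cone $K$. Call any $e\in\operatorname{int}K\cap\operatorname{int}K^*$ an *axis*; axes exist by the separation theorem. We define
$$E_x=\frac{d^2}{dt^2}P(x-te),\qquad f^K(x)=\int_{\mathbb R}f(\lambda)\,dE_x(\lambda), \tag{2}$$
where the derivative is taken in the sense of distributions. Our results are the following.

- (a) If $K$ is tame, then $E_x$ is a vector measure whose total variation is bounded independently of $x$. The function $f^K$ is bounded, continuous, Hölder continuous, locally Lipschitz, semismooth, or positively homogeneous exactly when $f$ is (Theorems 2 and 3).
- (b) If $K$ is tame and the axis is generic, then each $x$ has finitely many spectral values. For locally Lipschitz $f$, continuous differentiability near these values, or semismoothness at them, passes to $f^K$ at $x$ (Theorem 6).
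- (c) If $K$ is polynomially tame and the axis is generic, then Fréchet and directional differentiability also pass to $f^K$. So does $\rho$-order semismoothness, with a loss in the order (Theorem 8).
- (d) If $K$ is semialgebraic, then $f^K$ is $C^\infty$ for every $C^\infty$ function $f$ if and only if $K$ is symmetric (Theorem 13).

Result (d) assumes neither a finite spectral decomposition nor any symmetry of $K$. In this respect it differs from the Koecher–Vinberg theorem [11] and from the characterization of Jordan state spaces by Barnum and Hilgert [12].

Several ideas have classical sources. Recovering a spectral measure from the positive parts of $x-te$ goes back to Riesz [13], and spectral theory on facially homogeneous self-dual cones was developed in [14]. The Paley–Wiener argument in Lemma 9 is modeled on the Weyl calculus [15]. Lemma 10 uses the description of Cauchy integrals of algebraic functions in [16]. It is in the spirit of monodromy arguments for Newton's lemma on ovals [17] and of the use of moment conditions in [18].

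We finish this section with terminology and the facts that we quote. Throughout, $K$ is proper and $f:\mathbb R\to\mathbb R$ is a locally bounded Borel function. The map $P$ is nonexpansive and is the gradient of the convex function $\frac12\|P\|^2$. By Moreau's theorem, $a=P(x)$ if and only if $a\in K$, $a-x\in K^*$, and $\langle a,a-x\rangle=0$. In that case $a-x$ is the projection of $-x$ onto $K^*$.

For a locally Lipschitz map $F$, we write $DF$, $\partial_BF$, and $\partial F$ for its derivative, $B$-subdifferential, and Clarke generalized Jacobian. It is *semismooth* at $x$ if it is directionally differentiable there and
$$F(x+v)-F(x)-Vv=o(\|v\|),\qquad V\in\partial F(x+v).$$
It is *$\rho$-order semismooth* if the remainder is $O(\|v\|^{1+\rho})$. It is *strictly differentiable* at $x$ with derivative $A$ if the Lipschitz constant of $F-A$ on the ball $\mathbb B(x,s)$ tends to zero with $s$.

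We call $K$ *tame* if it is definable in an o-minimal expansion of the real field, and *polynomially tame* if this structure can be chosen polynomially bounded. Semialgebraic cones, such as copositive and hyperbolicity cones, are polynomially tame. So are the $p$-order and power cones with arbitrary real exponents. The exponential cone is tame. See [19–21] for these examples. The projection onto a tame cone is definable. Besides definable choice, we use the following facts.

- (T1) For a definable family of functions $\mathbb R\to\mathbb R$, there is $N_0$ such that each member is $C^1$ and monotone on every complementary interval of some set of at most $N_0$ points [19].
- (T2) A definable map on $\mathbb R^n$ is $C^2$ outside a closed definable set of dimension less than $n$. A semialgebraic map is analytic outside the zero set of a nonzero polynomial [19, 20].
- (T3) If $S\subset\mathbb R^n$ is definable and $\dim S<n$, there is a dense set of directions such that every line in any of these directions meets $S$ in a finite set. This is the good directions lemma [19, Chapter 7].
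- (T4) Locally Lipschitz definable maps are semismooth [22].
- (T5) Let $g(a,s)$ be definable in a polynomially bounded structure. For each $a$, either $g(a,s)=0$ for small $s>0$, or $g(a,s)\sim cs^r$ as $s\downarrow0$ with $c\neq0$. The exponent $r$ belongs to a finite set independent of $a$. If $r\ne0$, the asymptotic relation may be differentiated [20, 21].

## 2. Spectral Decomposition, Hölder Continuity, and Semismoothness

Fix a tame cone $K$ and an axis $e$, and put
$$\lambda_{\min}(x)=\max\{t\mid x-te\in K\},\qquad \lambda_{\max}(x)=\min\{t\mid te-x\in K^*\}.$$
These functions are finite and positively homogeneous. The first is concave and the second is convex, so both are continuous. We have $P(x-te)=x-te$ for $t\le\lambda_{\min}(x)$, and $P(x-te)=0$ for $t\ge\lambda_{\max}(x)$.

Tameness enters mainly through the following estimate.

**Lemma 1.** *For a definable family of maps $g_a:\mathbb R\to\mathbb R^m$, there is a constant $N$ such that*
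$$\operatorname{Var}_J g_a\le N\sup_J\|g_a\|$$
*for every parameter $a$ and every interval $J$.*

*Proof.* Apply (T1) to each coordinate. Each interval of monotonicity, and each side of an exceptional point, contributes at most $2\sup_J\|g_a\|$. $\square$

**Theorem 2.** *Let $K$ be tame with axis $e$. For every $x\in\mathbb R^n$ there is a unique compactly supported $\mathbb R^n$-valued measure $E_x$ such that*
$$P(x-te)=\int(\lambda-t)_+\,dE_x(\lambda)\qquad\text{for all }t\in\mathbb R. \tag{3}$$
*It is supported in $[\lambda_{\min}(x),\lambda_{\max}(x)]$, is the sum of finitely many atoms and an absolutely continuous part, and satisfies*
$$e=\int dE_x(\lambda),\qquad x=\int\lambda\,dE_x(\lambda). \tag{4}$$
*Moreover, there is a constant $C=C(K,e)$ with the following property. If a compact interval $J$ contains the supports of $E_x$ and $E_y$, then*
$$\|f^K(x)\|\le C\sup_J|f|, \tag{5}$$
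*and, for locally Lipschitz $f$,*
$$\|f^K(x)-f^K(y)\|\le C\,\|f'\|_{L^\infty(J)}\,\|x-y\|. \tag{6}$$

*Proof.* Let $p_x(t)$ be the right derivative of $t\mapsto-P(x-te)$. By (T1), it exists and is right-continuous and piecewise $C^1$. It is definable in $(x,t)$ and bounded by $\|e\|$. It equals $e$ for $t<\lambda_{\min}(x)$ and $0$ for $t\ge\lambda_{\max}(x)$.

By Lemma 1, the measure $E_x:=-dp_x$ has total variation at most $N\|e\|$, which gives (5). Its total mass is $e$, and
$$\int(\lambda-t)_+\,dE_x(\lambda)=\int_t^\infty p_x(s)\,ds=P(x-te).$$
Taking $t<\lambda_{\min}(x)$ gives (4). Differentiating (3) twice proves uniqueness.

For (6), set $\Delta(t)=P(x-te)-P(y-te)$. The function $p_x-p_y=-\Delta'$ vanishes outside $J$, so integration by parts yields
$$f^K(x)-f^K(y)=\int f'(t)\,[p_x(t)-p_y(t)]\,dt=-\int f'\,d\Delta. \tag{7}$$
The maps $\Delta$ form a definable family, and $\|\Delta(t)\|\le\|x-y\|$. Lemma 1 therefore gives
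$$\int\|p_x(t)-p_y(t)\|\,dt=\operatorname{Var}\Delta\le N\|x-y\|, \tag{8}$$
and (6) follows. $\square$

For the circular cone with its usual axis, uniqueness gives $E_x=u^1\delta_{\lambda_1}+u^2\delta_{\lambda_2}$, so (2) reduces to (1). For a symmetric cone with the Jordan unit as axis, (2) is Löwner's operator.

Uniqueness also shows that, for $k\ge0$ and $s\in\mathbb R$, the measure $E_{kx+se}$ is the image of $E_x$ under $\lambda\mapsto k\lambda+s$. In particular,
$$f^K(se)=f(s)e. \tag{9}$$
For $f\in C^2$, Taylor's formula and (3) express $f^K$ by a single integral of projections:
$$f^K(x)=f(0)e+f'(0)x+\int f''(t)\big[P(x-te)-\mathbf 1_{\{t<0\}}(x-te)\big]\,dt. \tag{10}$$
The bracket has compact support in $t$, locally uniformly in $x$ and in the axis.

**Theorem 3.** *Let $K$ be tame with axis $e$. Then $f^K$ has any one of the following properties on $\mathbb R^n$ if and only if $f$ has it on $\mathbb R$:*

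- (a) *boundedness;*
- (b) *continuity;*
- (c) *local Lipschitz continuity;*
- (d) *Hölder continuity with exponent $\alpha\in(0,1]$;*
- (e) *semismoothness;*
- (f) *positive homogeneity with exponent $\alpha>0$.*

*If $f$ is continuous, then $f^K$ is a gradient map.*

*Proof.* "$\Rightarrow$" By (9), $f(s)=\langle f^K(se),e\rangle/\|e\|^2$. Each property is preserved under composition with linear maps.

"$\Leftarrow$" Parts (a) and (c) follow from (5) and (6), and (f) follows from the scaling rule for $E_x$.

(b) The spectral measures of the points of a ball are supported in one compact interval $J$. On $J$, a continuous $f$ is a uniform limit of linear combinations of the functions $(\cdot-t)_+$. By (3) and (5), $f^K$ is a uniform limit on the ball of linear combinations of translates of $P$. Thus it is continuous and is a gradient.

(d) Let $[f]_\alpha$ be the Hölder constant, and let $f_\delta(t)=\delta^{-1}\int_t^{t+\delta}f$. Then $|f-f_\delta|\le[f]_\alpha\delta^\alpha$ and $|f_\delta'|\le[f]_\alpha\delta^{\alpha-1}$. Taking $\delta=\|x-y\|$ in (5) and (6), we obtain
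$$\|f^K(x)-f^K(y)\|\le3C[f]_\alpha\|x-y\|^\alpha .$$

(e) Semismoothness of $f$ at $\lambda$ implies that $f'(t)$, where it exists, tends to the one-sided derivative $f'_\pm(\lambda)$ as $t\to\lambda\pm$. By compactness, $f'$ is a limit of step functions in $L^\infty(J)$. By (6), on any ball $f^K$ differs from a linear combination of translates of $P$ by a map with arbitrarily small Lipschitz constant. These combinations are semismooth by (T4). Both directional differentiability and the semismoothness estimate pass to such limits. $\square$

## 3. Differentiability, $\rho$-Order Semismoothness, and Generalized Jacobian Formula

Although $E_x$ may have a continuous part, the regularity of $f^K$ at $x$ is controlled by finitely many numbers when the axis is generic. Let $S$ be the closed set of points near which $P$ is not $C^2$. The *spectral values* of $x$ are the elements of
$$\Lambda(x)=\{t\in\mathbb R\mid x-te\in S\}.$$
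This set contains $\lambda_{\min}(x)$ and lies in $[\lambda_{\min}(x),\lambda_{\max}(x)]$. We call the axis *regular* if $\Lambda(x)$ is finite for every $x$. The usual axis of the circular cone is regular, with $\Lambda(x)=\{\lambda_1,\lambda_2\}$.

**Lemma 4.** *If $K$ is tame, the axes that are not regular form a nowhere dense set of measure zero.*

*Proof.* By (T2) and (T3), regular axes are dense. An axis fails to be regular exactly when $S$ contains a segment parallel to it, which is a definable condition. A definable set without interior has dimension less than $n$. $\square$

For the rest of this section, fix a regular axis and a point $x$, and write $\kappa(t)=\operatorname{dist}(t,\Lambda(x))$. The matrix function $J_x(t)=DP(x-te)$ is bounded, definable, and $C^1$ off $\Lambda(x)$. Extend it by right-continuity and put $M_x=-dJ_x$. This finite matrix-valued measure has compact support and is absolutely continuous apart from atoms in $\Lambda(x)$.

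Let $\varepsilon(x,s)$ be the infimum of those $\delta>0$ for which
$$y-te\notin S\quad\text{and}\quad\|DP(y-te)-J_x(t)\|\le\delta\qquad\text{whenever }\|y-x\|\le s,\ \kappa(t)\ge\delta. \tag{11}$$
The function $\varepsilon$ is definable. For large $|t|$, locally uniformly in $y$, the matrix $DP(y-te)$ equals $I$ or $0$. Compactness therefore gives $\varepsilon(x,s)\to0$ as $s\downarrow0$.

**Lemma 5.** *Let $g$ be locally Lipschitz and differentiable at the points of $\Lambda(x)$. Put*
$$A=\int g'\,dM_x,\qquad \eta(\delta)=\max_{\lambda\in\Lambda(x)}\ \operatorname*{ess\,sup}_{|t-\lambda|\le\delta}|g'(t)-g'(\lambda)|.$$
*There is a constant $c$ such that, for all sufficiently small $s$ and $\delta$ with $\delta>\varepsilon(x,s)$, the map $g^K-A$ has Lipschitz constant at most $c(\delta+\eta(\delta))$ on $\mathbb B(x,s)$.*

*Proof.* For $y,z\in\mathbb B(x,s)$, define
$$\Theta(t)=P(y-te)-P(z-te)-J_x(t)(y-z).$$
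By (7),
$$g^K(y)-g^K(z)-A(y-z)=-\int g'\,d\Theta .$$
The maps $\Theta$ form a definable family and vanish outside a fixed bounded interval. We have $\|\Theta\|\le2\|y-z\|$ everywhere, and (11) gives $\|\Theta\|\le\delta\|y-z\|$ on $\{\kappa\ge\delta\}$. By Lemma 1, the finitely many components of $\{\kappa\geq\delta\}$ contribute $O(\delta)\|y-z\|$ to the integral.

On $[\lambda-\delta,\lambda+\delta]$, with $\lambda\in\Lambda(x)$, the integral equals
$$g'(\lambda)\,[\Theta(\lambda+\delta)-\Theta(\lambda-\delta)]+\int_{\lambda-\delta}^{\lambda+\delta}[g'(t)-g'(\lambda)]\,d\Theta(t).$$
The first term is $O(\delta)\|y-z\|$. By Lemma 1, the second has norm at most $2N\eta(\delta)\|y-z\|$. $\square$

When $f$ has finite one-sided derivatives at the spectral values of $x$, we separate its corners by writing
$$c_\lambda=f'_+(\lambda)-f'_-(\lambda),\qquad g=f-\sum_{\lambda\in\Lambda(x)}c_\lambda(\cdot-\lambda)_+,\qquad H=\sum_{\lambda\in\Lambda(x)}c_\lambda P(\cdot-\lambda e). \tag{12}$$
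Then $f^K=H+g^K$, and $g$ is differentiable at each spectral value.

**Theorem 6.** *Let $K$ be tame and let $e$ be a regular axis.*

- (a) *If $f$ is continuous at the points of $\Lambda(x)$, then $f^K$ is continuous at $x$.*
- (b) *If $f$ is locally Lipschitz, and is $C^1$ near $\Lambda(x)$, then $f^K$ is $C^1$ near $x$ and*
$$Df^K(x)=\int f'\,dM_x .$$
*In particular, $f^K\in C^1(\mathbb R^n)$ if and only if $f\in C^1(\mathbb R)$.*
- (c) *If $f$ is locally Lipschitz, and is semismooth at the points of $\Lambda(x)$, then $f^K$ is semismooth at $x$. In the notation (12),*
$$\partial f^K(x)=\int g'\,dM_x+\partial H(x). \tag{13}$$
*If $g$ is $C^1$ near $\Lambda(x)$, then (13) also holds with $\partial_B$ in place of $\partial$.*

*Proof.* (a) By Theorem 3(b), we may subtract a continuous function and assume that $f=0$ on $\Lambda(x)$. Given $\eta>0$, choose $\delta$ such that $|f|\le\eta$ on $\{\kappa<\delta\}$. This set contributes at most $2C\eta$ to $f^K(y)-f^K(x)$. On $\{\kappa\ge\delta/2\}$, we have $p_y\to p_x$ uniformly as $y\to x$. By Lemma 1, the total variation of $E_y-E_x$ on $\{\kappa\ge\delta\}$ tends to zero. This proves continuity.

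(b) Lemma 5 shows that $f^K$ is strictly differentiable at $x$, with the stated derivative. Since $S$ is closed, $\Lambda(y)$ lies in any prescribed neighborhood of $\Lambda(x)$ when $y$ is close to $x$. Thus $f^K$ is strictly differentiable at all nearby points, and hence is $C^1$. The converse in the last assertion follows from (9).

(c) For the function $g$ in (12), we have $\eta(\delta)\to0$. By Lemma 5, $g^K$ is strictly differentiable at $x$. Since $H$ is semismooth by (T4), the first assertion and (13) follow. If $g$ is $C^1$ near $\Lambda(x)$, then $g^K$ is $C^1$ near $x$ by (b), which gives the formula for $\partial_B$. $\square$

Differentiability of $f$ at a point gives no control over $f'$ nearby. To treat this case we need a weighted estimate for the spectral measure.

**Lemma 7.** *Let $K$ be polynomially tame and let $e$ be a regular axis. Then, as $y\to x$,*
$$\int\kappa(t)\,d|E_y-E_x|(t)=O(\|y-x\|). \tag{14}$$

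*Proof.* Since $\kappa$ is $1$-Lipschitz, the product rule bounds the left side of (14) by
$$\operatorname{Var}\big(\kappa\,(p_y-p_x)\big)+\int\|p_y-p_x\|\,dt .$$
By Lemma 1 and (8), it suffices to prove that
$$\sup_t\kappa(t)\|p_y(t)-p_x(t)\|=O(\|y-x\|).$$
By right-continuity, we need only consider $t\notin\Lambda(x)\cup\Lambda(y)$.

Suppose that this bound fails. Definable choice and (T1) give definable $C^1$ curves $y=y(s)$ and $t=t(s)$, for small $s>0$, such that $\|y-x\|=s$, $t\notin\Lambda(x)\cup\Lambda(y)$, and
$$s^{-1}\kappa(t)\|p_y(t)-p_x(t)\|\to\infty\qquad(s\downarrow0). \tag{15}$$
The function $t(s)$ is bounded, so it has a limit $t_0$.

*Case 1.* $t_0\notin\Lambda(x)$. Then $P$ is $C^2$ near $x-t_0e$, so $p_y(t)-p_x(t)=O(s)$. This contradicts (15).

*Case 2.* $t_0\in\Lambda(x)$. Now $\kappa(t)=|t-t_0|$ is positive and tends to zero. By (T5), $\kappa(t)=O(s|t'|)$.

A definable function that is $O(s)$ has bounded derivative near $0$, by (T1) and l'Hôpital's rule. This applies to $y(s)-x$ and to
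$$\Gamma(s)=P(y-te)-P(x-te).$$
The chain rule gives
$$\Gamma'=DP(y-te)\,y'-t'\,[p_y(t)-p_x(t)].$$
Hence $|t'|\,\|p_y(t)-p_x(t)\|$ is bounded, which again contradicts (15). $\square$

**Theorem 8.** *Let $K$ be polynomially tame and let $e$ be a regular axis.*

- (a) *If $f$ is differentiable at the points of $\Lambda(x)$, then $f^K$ is Fréchet differentiable at $x$.*
- (b) *If $f$ is directionally differentiable at the points of $\Lambda(x)$, then $f^K$ is directionally differentiable at $x$ in the Hadamard sense.*
- (c) *There is $\gamma=\gamma(K,e)\in(0,1]$ with the following property. If $\rho\in(0,1]$, and $f$ is locally Lipschitz and is $\rho$-order semismooth at the points of $\Lambda(x)$, then $f^K$ is $\gamma\rho$-order semismooth at $x$.*

*Proof.* (a) By Theorem 6(b), we may subtract an interpolating polynomial and assume that $f=f'=0$ on $\Lambda(x)$. Given $\eta>0$, choose $\delta$ such that $|f|\le\eta\kappa$ on $\{\kappa<\delta\}$. Write $f=f_1+f_2$, where $f_1=f\mathbf 1_{\{\kappa<\delta\}}$. By Lemma 7,
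$$\|f_1^K(y)-f_1^K(x)\|\le c\,\eta\,\|y-x\|$$
for $y$ near $x$, with $c$ independent of $\eta$.

Uniformly on $\{\kappa\ge\delta/2\}$, we have
$$p_y(t)-p_x(t)=D^2P(x-te)[y-x,e]+o(\|y-x\|).$$
The remainders form a definable family, so their variation on this set is also $o(\|y-x\|)$ by Lemma 1. Hence $f_2^K$ is differentiable at $x$. Its derivative $A_\eta$ satisfies
$$\limsup_{y\to x}\frac{\|f^K(y)-f^K(x)-A_\eta(y-x)\|}{\|y-x\|}\le c\,\eta .$$
It follows that $\|A_\eta-A_{\eta'}\|\le c(\eta+\eta')$. The limit of $A_\eta$ as $\eta\downarrow0$ is the derivative of $f^K$.

(b) In (12), $g^K$ is differentiable at $x$ by (a). The map $H$ is Lipschitz and directionally differentiable, and hence is directionally differentiable in the Hadamard sense.

(c) The function $\varepsilon(x,s)$ and the modulus
$$\omega(x,s)=\sup\left\{\frac{\|P(x+v)-P(x)-Vv\|}{\|v\|}\ \middle|\ 0<\|v\|\le s,\ V\in\partial P(x+v)\right\}$$
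are definable and tend to zero with $s$. By (T5), both are $O(s^\gamma)$ for some $\gamma\in(0,1]$ independent of $x$. In particular, $H$ is $\gamma$-order semismooth.

Fix $\lambda\in\Lambda(x)$ and let $m(\tau)=[f(\lambda+\tau)-f(\lambda)]/\tau$. The hypothesis gives, almost everywhere,
$$\tau m'(\tau)=f'(\lambda+\tau)-m(\tau)=O(|\tau|^\rho).$$
Integration shows that $m(\tau)$, and therefore $f'(\lambda+\tau)$, equals $f'_\pm(\lambda)+O(|\tau|^\rho)$ for $\pm\tau>0$. Thus $\eta(\delta)=O(\delta^\rho)$ for the function $g$ in (12).

Apply Lemma 5 with $\delta$ a constant multiple of $s^\gamma$. The Lipschitz constant of $g^K-A$ on $\mathbb B(x,s)$ is then $O(s^{\gamma\rho})$. So $g^K$ is $\gamma\rho$-order semismooth at $x$, and so is $f^K=H+g^K$. $\square$

## 4. Higher-Order Smoothness and Symmetric Cones

We now show that, among semialgebraic cones, only the symmetric ones inherit smoothness of all orders. Put
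$$q_m(x)=\int\lambda^m\,dE_x(\lambda).$$
This map is positively homogeneous of degree $m$. If it is $m$ times differentiable at the origin, Taylor's formula therefore shows that it is a homogeneous polynomial. We call an axis *polynomial* if all the maps $q_m$ are polynomials.

By (10), $q_m(x)$ depends continuously on the axis. Hence the axes for which a given $q_m$ is a polynomial form a relatively closed subset of the convex open set of all axes.

**Lemma 9.** *For a tame cone $K$, the following statements are equivalent.*

- (a) *Some axis is polynomial.*
- (b) *For some axis, $f^K$ is $C^\infty$ whenever $f$ is.*
- (c) *For every axis, $f^K$ is $C^\infty$ whenever $f$ is.*
- (d) *For all axes in some nonempty open set, $q_2$ is twice differentiable at the origin.*

*If they hold, then every axis is polynomial and $K=K^*$.*

*Proof.* The implications (c) $\Rightarrow$ (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (d) are immediate from the preceding remarks.

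(d) $\Rightarrow$ (a). Let $\chi\in C_c^\infty(\mathbb R^n)$, let $\mathcal D$ be a partial derivative of order three, and put $G=P*\mathcal D\chi$. By (10),
$$(q_{m+2}*\mathcal D\chi)(x)=(m+2)(m+1)\int t^mG(x-te)\,dt. \tag{16}$$
For $m=0$, this vanishes for all $x$ and for all $e$ in the given open set. Differentiating that identity $m$ times with respect to $e$ shows that all derivatives of order $m$ in $x$ of the right side of (16) vanish. Thus all distributional derivatives of $q_{m+2}$ of order $m+3$ vanish, and $q_{m+2}$ is a polynomial.

(a) $\Rightarrow$ (c). Let $e$ be polynomial, and define
$$W(x)=\int\exp(i\lambda)\,dE_x(\lambda)=\sum_{m\ge0}\frac{i^m}{m!}q_m(x).$$
By Theorem 2, $\|q_m(x)\|\le C(R\|x\|)^m$ on $\mathbb R^n$ for some $R$. By polarization, the same bound holds on $\mathbb C^n$ with a larger $R$. Hence $W$ is entire of exponential type, and it is bounded on $\mathbb R^n$.

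By the Paley–Wiener–Schwartz theorem, $\widehat W$ is supported in a ball $\{\|\xi\|\le R_1\}$. Since $W(x+te)=\exp(it)W(x)$, it is also supported in the hyperplane $\langle\xi,e\rangle=1$.

The power series shows that $W(\tau x)=\int\exp(i\tau\lambda)\,dE_x(\lambda)$ for all real $\tau$. For $f\in C_c^\infty(\mathbb R)$, Fourier inversion now gives
$$f^K(x)=\frac1{2\pi}\int\widehat f(\tau)W(\tau x)\,d\tau .$$
So the Fourier transform of $f^K$ is supported in the closed double cone
$$\Omega=\{\xi\mid\|\xi\|\le R_1|\langle\xi,e\rangle|\}.$$
Choose $f_j\in C_c^\infty$ converging locally uniformly to $t_+$, with $|f_j(t)|\le1+|t|$. By (5), $f_j^K\to P$ as tempered distributions. Therefore $\widehat P$ is supported in $\Omega$.

Let $e'$ be an axis with $\|e'-e\|<1/(2R_1)$, so that $\|\xi\|\le2R_1|\langle\xi,e'\rangle|$ on $\Omega$. For $f\in C_c^\infty$, the function associated with $f$ and the axis $e'$ is $\int f''(t)P(\cdot-te')\,dt$. Its Fourier transform is
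$$\widehat{f''}(\langle\xi,e'\rangle)\,\widehat P(\xi).$$
Multiply the first factor by a smooth cutoff with bounded derivatives that equals $1$ near $\Omega$ and is supported within distance $1$ of $\Omega$. This leaves the product unchanged and turns the factor into a Schwartz function. Thus the associated function is a convolution of $P$ with a Schwartz function, and is smooth. Since spectral measures have locally bounded supports, the same holds for every $f\in C^\infty$.

In particular, the set of polynomial axes is open. It is also relatively closed, so it contains every axis. Taking $e'=e$ above now proves (c).

Finally, $q_m(-x)=(-1)^mq_m(x)$ for all $m$, so $E_{-x}$ is the reflection of $E_x$. By (3) and (4),
$$P(-x)=\int(-\lambda)_+\,dE_x(\lambda)=P(x)-x .$$
The right side is the projection of $-x$ onto $K^*$. Hence $K=K^*$. $\square$

The next lemma transports a singularity of a function to its algebraic conjugates, using only the moments of the function.

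**Lemma 10.** *Let $\varphi,\psi:\mathbb R\to\mathbb R$ be bounded semialgebraic functions with compact support. Let $\sigma$ be a field automorphism of $\mathbb C$ such that*
$$\sigma\Big(\int t^m\varphi(t)\,dt\Big)=\int t^m\psi(t)\,dt\qquad(m=0,1,\dots). \tag{17}$$
*Suppose that, immediately to the left and to the right of $t_0\in\mathbb R$, the function $\varphi$ agrees with two different germs $\varphi_-$ and $\varphi_+$ that are analytic at $t_0$. Then $\sigma(t_0)$ is real, and $\psi$ is not analytic at $\sigma(t_0)$.*

*Proof.* Consider the Cauchy transform
$$C_\varphi(\zeta)=\int\frac{\varphi(t)}{\zeta-t}\,dt,$$
whose Laurent coefficients at infinity are the moments of $\varphi$. There is a finite set $T\subset\mathbb C$ such that, on each component of $\mathbb R\setminus T$, $\varphi$ is a branch of an algebraic function with no poles or branch points in $\mathbb C\setminus T$. Locally, all branches of these finitely many algebraic functions span a finite-dimensional complex vector space $\mathcal A$.

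By the Sokhotski–Plemelj formula, the continuation of $C_\varphi$ across $\mathbb R\setminus T$ is $C_\varphi\pm2\pi i\varphi$. Hence $C_\varphi$ continues along every path in $\mathbb C\setminus T$, and off the real axis
$$\text{every branch of }C_\varphi\text{ belongs to }C_\varphi+\mathcal A. \tag{18}$$
These branches have at most polynomial growth in sectors at the points of $T\cup\{\infty\}$. Indeed, near a real point of $T$, the contour can be bent into two segments in the half-plane opposite to $\zeta$, on which the continued integrand is bounded.

The branches thus span a finite-dimensional space that is invariant under continuation and has moderate growth. By the usual Wronskian construction, it is the solution space of a monic linear differential operator $L_\varphi$ with coefficients in $\mathbb C(\zeta)$. Any such operator that annihilates $C_\varphi$ near infinity annihilates all its branches. So $L_\varphi$ is the unique monic operator of least order annihilating the Laurent series of $C_\varphi$.

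The same holds for $\psi$. By (17), applying $\sigma$ to the coefficients transforms $L_\varphi$ into $L_\psi$.

Suppose that $s=\sigma(t_0)$ is nonreal, or that $\psi$ is analytic at $s$. By (18) for $\psi$, every branch of $C_\psi$ near $s$ is the sum of a holomorphic function and an algebraic function. Thus $L_\psi$ has a basis of Puiseux series solutions at $s$. Applying $\sigma^{-1}$, we find that $L_\varphi$ has a basis of formal Puiseux series solutions at $t_0$.

On the other hand, in the upper half-plane near $t_0$,
$$C_\varphi(\zeta)=a(\zeta)+[\varphi_+(\zeta)-\varphi_-(\zeta)]\log(\zeta-t_0),$$
with $a$ holomorphic at $t_0$. This solution is linearly independent of all formal Puiseux series. Hence $L_\varphi$ has more independent formal solutions than its order, a contradiction. $\square$

Recall that a homogeneous polynomial $h$ is *hyperbolic* in direction $e$ if $h(e)\ne0$ and $t\mapsto h(x-te)$ has only real roots for every real $x$. Its *hyperbolicity cone* is the component of $\{h\ne0\}$ containing $e$. By Gårding's theorem [23], $h$ is hyperbolic in every direction of this cone, and $\log|h|$ is concave there. All faces of the closure of the cone are exposed [24].

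**Lemma 11.** *Let $K$ be semialgebraic and satisfy the conditions of Lemma 9. Then $\operatorname{int}K$ is the hyperbolicity cone of a polynomial $h$ such that*
$$a,b\in K,\quad\langle a,b\rangle=0,\quad h(a-b)=0\qquad\Longrightarrow\qquad h(a+b)=0. \tag{19}$$

*Proof.* The boundary of $K$ is a semialgebraic cone of pure dimension $n-1$. Its Zariski closure is therefore defined by a product $h=h_1\cdots h_l$ of distinct irreducible homogeneous real polynomials. For each $j$, the boundary coincides near some point $y_j$ with a smooth piece of $\{h_j=0\}$.

Choose an axis $e$ with $h(e)\ne0$. It is polynomial by Lemma 9. Let $Z$ be the real zero set of $h$, and let $\Sigma$ be the closed set of points near which $P$ is not analytic.

*Step 1: $h$ is hyperbolic and $Z\subset\Sigma$.* Put
$$\varphi_x(t)=\big\langle P(x-te)-\mathbf 1_{\{t<0\}}(x-te),\,e\big\rangle .$$
This function is bounded, semialgebraic, and compactly supported. By (10),
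$$\int t^m\varphi_x(t)\,dt=\frac{\langle q_{m+2}(x),e\rangle}{(m+2)(m+1)}. \tag{20}$$
Let $k\subset\mathbb R$ be the countable field generated by the coordinates of $e$ and the coefficients of all the $h_j$ and $q_m$. Call $x\in\mathbb R^n$ *general* if its coordinates are algebraically independent over $k$. General points are dense, and $h$ does not vanish at them.

Fix $j$, take a general $x$ near $y_j$, and let $t_0=\lambda_{\min}(x)$. Then $h_j(x-t_0e)=0$ and $t_0\ne0$. Near $x-t_0e$, the map $P$ is the identity inside $K$. Outside $K$, it is the nearest-point map onto an analytic hypersurface, and this map is analytic in a full neighborhood. Moreover, $\langle P(y)-y,e\rangle>0$ for $y\notin K$. Thus $\varphi_x$ has two different analytic germs at $t_0$, as Lemma 10 requires.

Now let $x'$ be any general point, and let $t'$ be any complex root of $h_j(x'-te)$. The polynomial $h_j(X-te)$ is irreducible in $k[X,t]$, and hence in $k(X)[t]$. So there is a $k$-isomorphism $k(x,t_0)\to k(x',t')$ taking $(x,t_0)$ to $(x',t')$. Both fields are countable, so it extends to an automorphism $\sigma$ of $\mathbb C$.

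By (20), $\sigma$ takes the moments of $\varphi_x$ to those of $\varphi_{x'}$. Lemma 10 shows that $t'$ is real and that $\varphi_{x'}$ is not analytic at $t'$. Since $t'\ne0$, this means that $x'-t'e\in\Sigma$.

The roots of $h(x'-te)$ depend continuously on $x'$, because $h(e)\ne0$. By density, $h$ is hyperbolic and $Z\subset\Sigma$. In particular, $Z$ does not meet $\operatorname{int}K$. As $Z$ contains the boundary of $K$, the hyperbolicity cone is $\operatorname{int}K$.

*Step 2: proof of (19).* For $\alpha>0$, let $\Psi_\alpha(y)=y+(\alpha-1)P(y)$. Moreau's theorem gives $P\circ\Psi_\alpha=\alpha P$ and $\Psi_\alpha^{-1}=\Psi_{1/\alpha}$. Off $\Sigma$ we have $0\preceq DP\preceq I$, so $\Psi_\alpha$ is a local analytic diffeomorphism there. It follows that $\Psi_\alpha$ preserves the complement of $\Sigma$. The same is true of its inverse, so $\Psi_\alpha$ preserves $\Sigma$.

By (T2), there is a nonzero polynomial $g$, coprime to $h$, with $\Sigma\subset Z\cup\{g=0\}$. Let $y\in Z$ and $g(y)\neq0$. Near $y$, the sets $\Sigma$ and $Z$ coincide. Hence $h(y+sP(y))=0$ for small $|s|$, and therefore for all $s$. Taking $s=-2$ gives
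$$h(2P(y)-y)=0. \tag{21}$$

Such points $y$ are dense in $Z$. Indeed, the resultant of $h(x-te)$ and $g(x-te)$ with respect to $t$ is a nonzero polynomial in $x$, and the roots of $h(x-te)$ are real and depend continuously on $x$. Thus (21) holds on all of $Z$. For $y=a-b$ as in (19), self-duality gives $P(y)=a$, and (21) becomes $h(a+b)=0$. $\square$

Property (19) produces an axis for which all spectral measures are finite orthogonal sums.

**Lemma 12.** *Suppose that $K=K^*$ and that $\operatorname{int}K$ is the hyperbolicity cone of a polynomial $h$ satisfying (19). Then there is $u\in\operatorname{int}K$ with the following property. Every $x\in\mathbb R^n$ can be written as $\sum_j\lambda_jc_j$, where $\lambda_1<\dots<\lambda_r$, the $c_j$ are nonzero orthogonal vectors with sum $u$, and*
$$P\Big(\sum_jz_jc_j\Big)=\sum_j(z_j)_+c_j\qquad\text{whenever }z_1<\dots<z_r. \tag{22}$$

*Proof.* Let $d=\deg h$, and choose the sign so that $h>0$ on $\operatorname{int}K$. Write $R=\nabla\log h$. For $x,v\in\operatorname{int}K$, the function $s\mapsto\log h(x+sv)$ is concave on $[0,\infty)$ and tends to infinity, so it is nondecreasing. Together with Euler's identity, this gives
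$$R(x)\in K^*=K,\qquad\langle R(x),x\rangle=d. \tag{23}$$
Let $u$ maximize the strictly concave function $\log h(x)-\frac12\|x\|^2$ on $\operatorname{int}K$. It is the only point of $\operatorname{int}K$ with $R(u)=u$.

*Step 1: for each face $F$, the orthogonal projection $p_F$ of $u$ onto $\operatorname{span}F$ satisfies*
$$p_F\in F,\qquad u-p_F\in K. \tag{24}$$
This is clear for $F=\{0\}$ and $F=K$. Otherwise, let $F'=K\cap F^\perp$, and take $a$ and $b$ in the relative interiors of $F$ and $F'$. Since $F$ is exposed, $K\cap a^\perp=F'$ and $K\cap b^\perp=F$. An element of $K$ orthogonal to $a+b$ therefore lies in $F\cap F'=\{0\}$. Hence $a+b\in\operatorname{int}K$.

By hyperbolicity in direction $a+b$, the binary form $h(\alpha a+\beta b)$ is a product of real linear factors. It does not vanish when $\alpha\beta>0$, and by (19) it does not vanish when $\alpha\beta<0$. Therefore
$$h(\alpha a+\beta b)=\alpha^{m}\beta^{d-m}h(a+b) \tag{25}$$
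for some integer $m$. By continuity, $m$ does not depend on $a$ and $b$. So (25) extends as a polynomial identity to all $a\in\operatorname{span}F$ and $b\in\operatorname{span}F'$.

For $a$ and $b$ in the relative interiors, (25) shows that $R(\alpha a+\beta b)$ is a vector-valued Laurent polynomial in $\alpha,\beta$, homogeneous of degree $-1$. For $\alpha,\beta>0$, (23) gives
$$\langle R(\alpha a+\beta b),a+b\rangle\le\frac d{\min\{\alpha,\beta\}} .$$
Since $a+b$ is interior to $K$ and $R$ takes values in $K^*$, the norm of $R(\alpha a+\beta b)$ satisfies the same bound up to a constant. Only two Laurent monomials are then possible:
$$R(\alpha a+\beta b)=\frac v\alpha+\frac{v'}\beta .$$
Letting $\beta\to\infty$ shows that $v\in K$. By (25), $\langle R(\alpha a+\beta b),b\rangle=(d-m)/\beta$, so $v\perp b$. Thus $v\in F$, and likewise $v'\in F'$.

Put $U=\operatorname{span}F\oplus\operatorname{span}F'$. We have shown that the rational map $R$ sends an open subset of $U$ into $U$, so it sends all of $U\cap\operatorname{int}K$ into $U$. The maximizer of $\log h-\frac12\|\cdot\|^2$ on $U\cap\operatorname{int}K$ is therefore a fixed point of $R$, and equals $u$.

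Thus $u=p_F+p_{F'}$. By (25), $h$ does not vanish at $p_F+\beta p_{F'}$ for $0<\beta\le1$. This segment starts in $\operatorname{int}K$ and cannot meet the boundary, so $p_F\in K\cap\operatorname{span}F=F$. In the same way, $p_{F'}\in F'$. This proves (24).

*Step 2: the decomposition.* Choose $t$ such that $a_1=x+tu\in\operatorname{int}K$. Given $a_j\in K\setminus\{0\}$, let $F_j$ be the face containing $a_j$ in its relative interior, and put $p_j=p_{F_j}$. We have $p_j\ne0$, because $\langle p_j,a_j\rangle=\langle u,a_j\rangle>0$.

Let $s_j>0$ be the largest number for which $a_{j+1}=a_j-s_jp_j$ lies in $F_j$. Then $a_{j+1}$ lies in a smaller face, so the process ends with $a_{r+1}=0$. Set $p_{r+1}=0$ and
$$c_j=p_j-p_{j+1},\qquad\lambda_j=s_1+\dots+s_j-t .$$
The $p_j$ are projections of $u=p_1$ onto nested subspaces. Hence the $c_j$ are orthogonal, their sum is $u$, and $x=\sum\lambda_jc_j$. Discard the terms with $c_j=0$.

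For increasing $z_j$, the vector $\sum(z_j)_+c_j$ is a nonnegative combination of the $p_j$. Likewise, $\sum(-z_j)_+c_j$ is a nonnegative combination of the $u-p_j$. By (24), both vectors lie in $K$, and they are orthogonal. Moreau's theorem gives (22). $\square$

**Theorem 13.** *For a proper semialgebraic cone $K$, the following statements are equivalent.*

- (a) *$K$ is a symmetric cone.*
- (b) *For some axis, $f^K$ is $C^\infty$ whenever $f$ is.*
- (c) *For every axis, $f^K$ is $C^\infty$ whenever $f$ is.*
- (d) *For all axes in some nonempty open set, the function associated with $f(t)=t^2$ is twice differentiable at the origin.*

*Proof.* Statements (b), (c), and (d) are equivalent by Lemma 9.

(a) $\Rightarrow$ (c). By the Koecher–Vinberg theorem [11, Chapter III], $K$ is the cone of squares of a Euclidean Jordan algebra for which the given inner product is associative. With the unit as axis, $q_m(x)$ is the Jordan power $x^m$. This axis is polynomial, and Lemma 9 applies.

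(c) $\Rightarrow$ (a). By Lemmas 9 and 11, the hypotheses of Lemma 12 hold. Take the point $u$ of that lemma as the axis. By (22) and the uniqueness in Theorem 2,
$$f^K\Big(\sum_jz_jc_j\Big)=\sum_jf(z_j)c_j\qquad(z_1<\dots<z_r). \tag{26}$$
By (c), $q_2$ is a quadratic map. Let $x\circ y$ be the commutative bilinear product with $x\circ x=q_2(x)$, and write $L(x)y=x\circ y$. Since $q_2$ is a gradient by Theorem 3, the matrix $L(x)=\frac12Dq_2(x)$ is symmetric. Thus the inner product is associative.

Comparing coefficients in (26) for $f(t)=t^2$ gives $c_i\circ c_j=\delta_{ij}c_i$. Consequently $u$ is a unit, and $q_2(q_2(x))=q_4(x)$ for every $x$. The map $q_4$ is also a gradient, so its derivative $4L(x\circ x)L(x)$ is symmetric. Hence $L(x\circ x)$ commutes with $L(x)$, which is the Jordan identity.

We have obtained a Euclidean Jordan algebra in which the $c_j$ are orthogonal idempotents. The element $x=\sum\lambda_jc_j$ is a square if and only if all $\lambda_j\ge0$. By (22), this is equivalent to $x\in K$. So $K$ is the cone of squares, and it is symmetric. $\square$

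**Corollary 14.** *Let $K$ be a proper semialgebraic cone that is not symmetric. For all axes outside a nowhere dense set, $f^K$ is $C^1$ for every $C^1$ function $f$, but the function associated with $f(t)=t^2$ is not twice differentiable at the origin.*

*Proof.* The first assertion follows from Lemma 4 and Theorem 6(b). The axes for which $q_2$ is a polynomial form a relatively closed set, which has no interior by Theorem 13. $\square$

## 5. Final Remarks

Zhou and Chen [3, Example 22] observed that functions associated with a circular cone need not inherit the parity of $f$. The general calculus identifies the obstruction.

**Proposition 15.** *Let $K$ be tame with axis $e$. If $K=K^*$, then $f^K$ is odd when $f$ is odd, and even when $f$ is even. Conversely, if the function associated with $f(t)=|t|$ is even, then $K=K^*$.*

*Proof.* If $K=K^*$, then
$$P(-x-te)=P(x+te)-(x+te)=\int(-\lambda-t)_+\,dE_x(\lambda).$$
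So $E_{-x}$ is the reflection of $E_x$, which proves the first assertion. The function associated with $|t|$ is $2P-I$. If it is even, then $P(-x)=P(x)-x$ for all $x$, and Moreau's theorem gives $K=K^*$. $\square$

Tameness cannot be omitted from Theorem 2, even in dimension three.

*Example 16.* Let $K\subset\mathbb R^3$ be generated by the vectors $k(\phi)=(1,\cos\phi,\sin\phi)$ with $\phi=0$ or $\phi=\pm2^{-m}\pi$, $m\ge0$. For small $\epsilon>0$, the vector $e=(1,0,\epsilon)$ is an axis. Take $x=(0,1,0)$, so that $P(x)=\frac12k(0)$.

The cone has a single supporting plane along the ray through $k(0)$. Hence every point projecting onto the open ray has third coordinate zero. For small $t>0$, the boundary point $P(x-te)$ therefore lies off this ray, and it crosses infinitely many facets as $t\downarrow0$.

Inside a facet, $-\frac d{dt}P(x-te)$ is the projection of $e$ onto the plane of the facet. These values tend to $(\frac12,\frac12,\epsilon)$. Between two facets, the nonzero vector $P(x-te)-(x-te)$ must turn continuously from one facet normal to the next. So the projection stays on their common edge during an interval. There $-\frac d{dt}P(x-te)$ is the projection of $e$ onto the edge, and these values tend to $(\frac12,\frac12,0)$. The derivative thus has unbounded variation, and no measure satisfies (3).

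The calculus also extends the Chen–Mangasarian smoothing functions [25] to tame cones. Let $\varrho$ be a probability density with finite first moment, and let $\mu>0$. The function
$$f_\mu(\lambda)=\int(\lambda-\mu t)_+\varrho(t)\,dt$$
is $C^1$, and (3) gives
$$f_\mu^K(x)=\int P(x-\mu te)\,\varrho(t)\,dt .$$
This map is uniformly within $O(\mu)$ of $P$. For a regular axis, it is $C^1$ by Theorem 6, and $0\preceq Df_\mu^K\preceq I$. It requires only a one-dimensional integral, whatever the dimension of the cone.

Two limitations remain. First, we do not compute the constant $C$ in (6) or the exponent $\gamma$ in Theorem 8; for circular cones, [2, 3] give sharper statements. Second, the proof of Theorem 13 uses semialgebraicity in Lemmas 10 and 11. For other tame cones, we have shown only that inheritance of infinite differentiability forces self-duality, and we do not know whether it forces symmetry.
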